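\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\Aset}{\mathcal{A}}

\title{One Costmap for All Goals: Near Optimal Dijkstra Routes for Recoverable Stochastic Navigation on Maps of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mobile robot usually plans by running Dijkstra's algorithm on a costmap and tracking the route with a local controller, although its true task is a stochastic shortest path problem. The edge weights known to make this search exact are built from the solution and change with the goal. We prove that one costmap serves all goals, up to a factor $1+\eta$. The setting is a known model on a map of polynomial growth, such as an occupancy grid of fixed dimension with arbitrary obstacles. Each step costs at least one and moves the robot at most one cell, any adjacent cell can be reached at expected cost at most $\kappa$, and there are no terminal crashes. We construct positive weights on the original directed edges whose distances match the optimal expected costs of all pairs, up to a factor $1+\eta$ and an additive term. One Dijkstra call followed by local tracking has expected cost at most $1+\eta$ times the optimum. Each weight is computed from the nearby model. The additive term, the tracking horizon and the work per cell and action are polynomial in $\kappa/\eta$, of high degree, and independent of the size of the map. We also show that neither the additive term nor the growth assumption can be dropped.
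\end{abstract}

\section{Introduction}

Service robots travel between many locations on one map. Their software commonly has two layers \cite{marder}. A global planner searches a weighted grid, called a costmap, and a local controller follows the returned route. The costmap is shared by all goals and is edited locally when the surroundings change.

Since actuators slip, the problem to be solved is a stochastic shortest path problem, or SSP \cite{bt}. Label setting methods solve it when the optimal value decreases along every possible optimal transition \cite{vlad}, a condition that lateral slip easily violates. Arief, Akarma and Irfan \cite{dora} argue that determinization fails through its choice of weights. They show that Dijkstra's algorithm is exact under the reduced costs $Q^\star(s,a)-V^\star(\sigma(s,a))$, where $\sigma$ is the intended successor, provided these costs are nonnegative and optimal actions make strict progress. Those weights, however, are defined through the optimal value function of one goal.

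This leaves open whether good weights can be found without first solving the SSP, and whether they can be kept when the goal changes. There is reason for doubt. An optimal policy accepts the slips that help it and corrects the others, so the effective cost of an edge depends on where the robot is going. Even on an empty grid, weighting each edge by the exact cost of crossing it overestimates long trips by a constant factor.

We answer the question positively, to any accuracy $\eta$, when the map has polynomial growth and every slip can be undone at bounded cost. The paper makes three contributions. First, it constructs one locally computed costmap, with no added nodes or edges, whose tracked Dijkstra routes are within a factor $1+\eta$ of optimal for every start and goal (Theorem~\ref{thm:main}). No causality or sign condition is needed. Second, it proves the deterministic result behind this. On such a map, any system of bounded range moves, with costs comparable to their ranges, can be collapsed onto the original edges at the price of a factor $1+\eta$ and a bounded additive error (Theorem~\ref{thm:collapse}). Third, it shows that the additive error must be at least of order $1/\eta$, and that the result fails on planar maps of degree three with exponential growth.

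Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes the model. Section~\ref{sec:method} presents the results and the algorithm, and Section~\ref{sec:examples} gives the lower bounds. Sections~\ref{sec:disc} and~\ref{sec:concl} close the paper. The appendix contains the construction of the weights.

\section{Related Work}\label{sec:related}

\subsection{Shortest Path Search under Stochastic Motion}

Vladimirsky \cite{vlad} and Gaspard and Vladimirsky \cite{gaspard} give explicit conditions for label setting on an SSP. Mirebeau and Mouheb \cite{mirebeau}, following earlier work of Mirebeau and Mansour, solve a class of noncausal schemes in quasi linear time with polylogarithmic dependence on the tolerance. Their dependence on accuracy is far better than ours. These methods compute one value function, whereas we seek one weighted graph that represents the value functions of all goals.

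\subsection{Determinization and Local Controllers}

Replanning on a determinized model is often effective \cite{yoon} and can be far from optimal \cite{little}. Correcting a deterministic model by a cost built from the optimal value appears in predictive control \cite{gros} as well as in \cite{dora}. Another established approach joins waypoints by local controllers \cite{guestrin,lane}, and approximate dynamic programming principles play a similar role for viscous Hamilton--Jacobi equations \cite{armstrong}. We use waypoints in a short preliminary step. A waypoint graph has long edges that overlap and cross, and our main task is to remove them.

\subsection{Realizing Distances by Edge Weights}

Pach, Pollack and Spencer \cite{pps} weight the empty square grid so that it approximates Euclidean distance within a factor $1+\eta$ and an additive constant. Cai et al.\ \cite{cai} obtain error $O(D^{8/9})$ at distance $D$; see also \cite{pachtardos}. We borrow from \cite{cai} the idea of sparse cheap highways among expensive edges. Their highways are straight lines. Ours are shortest paths of an asymmetric distance among obstacles, and they may touch at every step.

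Nguyen, Scott and Seymour \cite{nss} remove the multiplicative error of a quasi-isometry by reweighting a target graph of bounded path-width. Davies, Hatzel and Hickingbotham \cite{dhh} show that this is impossible for general targets. We know of no earlier result that reduces the error to $1+\eta$ on all graphs of polynomial growth. Our proof adapts the clustering hierarchy of Elkin and Peleg \cite{elkin} and uses Johnson's potentials \cite{johnson}. It also uses an observation from Bodwin's work on distance preservers \cite{bodwin}: among three directed paths through two points, two visit them in the same order.

\section{Problem Formulation}\label{sec:problem}

The map is a finite connected undirected graph $G$ on a set $\Sset$ of cells. The set $E$ contains both orientations of every edge. We write $\rho$ for the unweighted distance and $\B(x,r)$ for the closed ball. An action $a\in\Aset$ at $x$ has known mean cost $c(x,a)$ and known transition law $P(\cdot|x,a)$. Let $V(s,g)$ be the least expected cost of reaching $g$ from $s$.

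\begin{assumption}[Polynomial growth]\label{as:growth}
For a fixed integer $p\ge1$, $|\B(x,r)|\le(2r+1)^p$ for all $x$ and $r\ge0$.
\end{assumption}

\begin{assumption}[Recoverable motion]\label{as:rec}
Every step costs at least $1$ and ends at the same or an adjacent cell. For an integer $\kappa$, a known recovery controller reaches any $y$ from any $x$ at expected cost at most $\kappa\rho(x,y)$.
\end{assumption}

Assumption~\ref{as:growth} holds for every connected subgraph of $\Z^p$. Assumption~\ref{as:rec} holds when costs lie in $[1,c_{\max}]$, steps move at most one cell, and a move to any neighbor can be commanded with failure probability at most $\varepsilon<1/2$. Commanding a move toward $y$ then lowers $\rho(\cdot,y)$ by at least $1-2\varepsilon$ on average, so $\kappa=\lceil c_{\max}/(1-2\varepsilon)\rceil$ suffices. This covers the slip model of \cite{dora} without its crash state.

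The function $V$ satisfies the triangle inequality and $\rho\le V\le\kappa\rho$. For all $x$, $y$ and $a$, including $x=y$,
\begin{equation}
V(x,y)\le c(x,a)+\sum_{x'}P(x'|x,a)V(x',y),
\label{eq:bellman}
\end{equation}
with equality at an optimal action when $x\ne y$ \cite{bt}.

Work is counted in arithmetic operations. A quantity is \emph{polynomial} if it is at most $(2\kappa/\eta)^C$, where $C$ depends only on $p$. In the constructions we take $1/\eta$ to be an integer at least $8$ and prove factors $1+O(\eta)$. Dividing $\eta$ by a constant gives the stated forms.

\section{Method}\label{sec:method}

\subsection{Costmaps and the Main Guarantee}

\begin{definition}
A costmap is a vector $w\in\mathbb{R}_{\ge0}^E$. Its shortest path distance from $s$ to $g$ is $D_w(s,g)$.
\end{definition}

\begin{theorem}[One costmap for all goals]\label{thm:main}
Under Assumptions~\ref{as:growth} and~\ref{as:rec}, for every $\eta\in(0,1]$ there are a polynomial $R$ and a costmap $w\in[1/R,R]^E$ with the following properties.
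\begin{enumerate}
\item[(i)] For all $s,g\in\Sset$,
\begin{equation}
V(s,g)-R\le D_w(s,g)\le(1+\eta)V(s,g)+R.
\label{eq:main}
\end{equation}
\item[(ii)] For all $s,g$, Algorithm~\ref{alg}, with waypoint spacing and horizon at most $R$, reaches $g$ at expected cost at most $(1+\eta)V(s,g)$.
\item[(iii)] The costmap is computed deterministically in $R|\Sset||\Aset|$ operations. Each weight depends on $c$ and $P$ only within distance $R$ of its edge. For subgraphs of $\Z^p$ with given coordinates, it also depends on the map only within that distance.
\end{enumerate}
\end{theorem}

\subsection{From Policies to Hops}

For a range $\Lambda$, set $H=2\kappa\Lambda+256\kappa^5/\eta$. Let $\hat V(x,y)$ be the optimal cost of the $H$ step problem that stops at $y$ and has terminal cost $\kappa\rho(\cdot,y)$. The \emph{local controller} plays an optimal policy of this problem and then, if necessary, the recovery controller. Its expected cost is at most $\hat V(x,y)$. For $\rho(x,y)\le\Lambda$, backward recursion computes $\hat V(x,y)$ from the model within distance $\Lambda+H$ of $y$.

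\begin{lemma}[Local control]\label{lem:local}
If $\rho(x,y)\le\Lambda$, then $V(x,y)\le\hat V(x,y)\le(1+\eta)V(x,y)$.
\end{lemma}

\begin{proof}
Only the upper bound for $x\ne y$ needs proof. Run an optimal policy for $y$. Until arrival, $V(X_t,y)+t$ is a supermartingale whose increments lie in an interval of length $2\kappa$. If the robot has not arrived by time $H$, this process has risen by at least $H-\kappa\Lambda\ge H/2$. By the Azuma--Hoeffding inequality, this has probability at most $e^{-H/(8\kappa^2)}\le128\kappa^4/H^2$. The terminal cost is at most $2\kappa H$, so $\hat V\le V+\eta\le(1+\eta)V$.
\end{proof}

\begin{definition}
A hop system of range $L$ assigns a length $\ell(x,y)\in[\rho(x,y),\kappa\rho(x,y)]$ to every ordered pair with $1\le\rho(x,y)\le L$. These pairs are called hops. The least total length of a sequence of hops from $s$ to $g$ is $d(s,g)$.
\end{definition}

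\begin{lemma}[Waypoints]\label{lem:way}
Let $L=16p^2(\kappa/\eta)^4$ and $\ell=\min(\hat V,\kappa\rho)$, with $\hat V$ computed for range $L$. Then $V\le d\le(1+\eta)^2V+L$.
\end{lemma}

\begin{proof}
The lower bound is the triangle inequality. Run an optimal policy for $g$ from $x$, for $L$ steps or until arrival. Let $Y$ be the final cell and $C$ the accumulated cost. For $y\in\B(x,L)$, summing \eqref{eq:bellman} along the trajectory gives
\[
V(x,y)-V(Y,y)\le C+Z_y,
\]
where $Z_y$ is a sum of at most $L$ martingale differences, each confined to an interval of length $2\kappa$. Hoeffding's lemma gives $\E e^{\theta Z_y}\le e^{\theta^2\kappa^2L/2}$ for all $\theta$, and hence
\[
\E\max_y Z_y\le\kappa\sqrt{2Lp\log(2L+1)}\le\eta L.
\]
Taking $y=Y$ yields $\E V(x,Y)\le\E C+\eta L$.

Now cut an optimal trajectory from $s$ to $g$ into blocks of $L$ steps. The expected number of blocks is at most $1+V(s,g)/L$, and their endpoints, with repeats removed, form a sequence of hops. By Lemma~\ref{lem:local} its expected length is at most $(1+\eta)\big((1+\eta)V(s,g)+\eta L\big)$.
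\end{proof}

\subsection{From Hops to Edge Weights}

The central step involves no probability.

\begin{theorem}[Collapsing a hop system]\label{thm:collapse}
Under Assumption~\ref{as:growth}, for every hop system of range $L$ and every $\eta\in(0,1]$ there are $R\le(2\kappa L/\eta)^{C}$, with $C$ depending only on $p$, and $w\in[1/R,R]^E$ such that
\[
d-48\kappa L\le D_w\le(1+\eta)d+R
\]
on all pairs. The weights are computed in $R|\Sset|$ operations and are local as in Theorem~\ref{thm:main}(iii), with $\ell$ in place of $c$ and $P$. If $\ell$ is symmetric, $w$ can be taken symmetric.
\end{theorem}

Simply spreading each hop length over a path does not work. Hops share edges and cells, so a route could switch between them at every step and collect a small gain each time. The proof in the appendix limits this switching in three steps.

First, it selects a sparse set of pairs whose distances control all others. Second, it routes these pairs in stages, charging slightly more for new hops at each stage. A later route then prefers joining an earlier one to running beside it in the same direction. There are only two directions, so almost everywhere at most two roads are close to each other. Third, two roads can be weighted consistently however often they meet.

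\subsection{The Navigation Algorithm}

\begin{algorithm}[t]
\caption{Navigation with one costmap}\label{alg}
\begin{algorithmic}[1]
\Require costmap $w$, spacing $\Lambda$, start $s$, goal $g$
\State find a shortest route from $s$ to $g$ under $w$ by Dijkstra
\State take every $\Lambda$th cell of the route, and $g$, as waypoints
\For{each waypoint $z$ in order}
\State run the local controller of range $\Lambda$ until $z$ is reached
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:collapse} to the hop system of Lemma~\ref{lem:way}. This gives (i) and (iii) with a polynomial integer $R_0$.

Set $\Lambda=R_0^2/\eta$. Let the route have $n$ edges and weight $D\ge n/R_0$. If $n\le\Lambda$, Lemma~\ref{lem:local} gives (ii). Otherwise there are at most $2n/\Lambda\le2\eta D/R_0$ legs. By (i), the optimal cost of a leg exceeds its weight by at most $R_0$. The expected cost of the trip is thus at most $(1+\eta)(1+2\eta)D$. Moreover $R_0\le\eta D$, so (i) gives $(1-\eta)D\le(1+\eta)V(s,g)$. Rescaling $\eta$ and enlarging $R_0$ to cover $\Lambda$ and $H$ completes the proof.
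\end{proof}

\subsection{Queries, Replanning and Quasi-Isometries}

The costmap of a planar map is a planar digraph, so planar data structures apply to it. We use two, both with $n\log^{O(1)}n$ preprocessing on $n$ vertices. For fixed $\eta$ and polynomially bounded integer weights, Thorup \cite{thorup} answers $(1+\eta)$ approximate distance queries in $O(\log\log n)$ time. For nonnegative weights, Fakcharoenphol and Rao \cite{fr} support exact queries and weight changes in $n^{2/3}\log^{O(1)}n$ amortized time.

\begin{corollary}\label{cor:planar}
Fix $\kappa$, $\eta$ and $|\Aset|$. Let $G$ be a connected subgraph of a box of $n$ cells in $\Z^2$, and suppose Assumption~\ref{as:rec} holds. After $n\log^{O(1)}n$ preprocessing, any $V(s,g)$ can be estimated within relative error $\eta$ in $O(\log\log n)$ time. Alternatively, such queries and changes to the costs, transitions or occupancy around one cell take $n^{2/3}\log^{O(1)}n$ amortized time, as long as the hypotheses remain valid.
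\end{corollary}

\begin{proof}
If $\rho(s,g)\le R/\eta$, use Lemma~\ref{lem:local} in constant time. Otherwise $R\le\eta V(s,g)$, so $D_w$ has relative error $O(\eta)$. For the static structure, round the weights up to multiples of $\eta/R$. For the dynamic one, give absent edges weight $nR$. By Theorem~\ref{thm:main}(iii), a change alters only a constant number of weights.
\end{proof}

The symmetric case gives an approximate form of the reweighting studied in \cite{nss,dhh}.

\begin{corollary}
Let $\varphi$ be a quasi-isometry from a connected graph $G'$ to a map $G$ satisfying Assumption~\ref{as:growth}. For every $\eta>0$ there are positive real symmetric weights on $G$ that make $\varphi$ a $(1+\eta,C')$ quasi-isometry, where $C'$ depends only on $p$, $\eta$ and the constants of $\varphi$.
\end{corollary}

\begin{proof}
Take a coarse inverse $\chi$ and set $d'(x,y)=1+d_{G'}(\chi x,\chi y)$ for $x\ne y$. This metric is within constant factors of $\rho$, and $d'(\varphi u,\varphi v)=d_{G'}(u,v)+O(1)$. Up to scaling it is a valid hop length. Cutting geodesics of $G'$ into sections of length proportional to $L$ gives $d'\le d\le(1+O(1/L))d'+O(1)$. Take $L$ large and apply Theorem~\ref{thm:collapse}.
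\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The Open Grid}

Consider square maps without obstacles and with unit costs. As in \cite{dora}, a command succeeds with probability $1-\varepsilon$ and slips to each side with probability $\varepsilon/2$.

\begin{proposition}[The additive term is necessary]\label{prop:add}
Fix $\varepsilon\in(0,1/2)$. If all these maps have costmaps satisfying \eqref{eq:main}, then $R=\Omega(1/\eta)$ as $\eta\to0$.
\end{proposition}

\begin{proof}
Let $\mu=1/(1-\varepsilon)$. We first show that on $\Z^2$, for some $c_0>0$ and all $k\ge1$ and $j$,
\begin{equation}
V\big(x,x+(k,j)\big)\ge\mu k+c_0\sqrt k.
\label{eq:sqrt}
\end{equation}
Let $T\ge k$ be the arrival time of an optimal policy and $N$ its number of rightward commands. Optional stopping gives $\E N\ge\mu k$. Let $Z_t$ be the martingale part of the vertical displacement. Only vertical commands cause vertical drift, so $|Z_T-j|\le T-N$. Therefore
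\[
\E(T-N)\ge\E|Z_k-j|\ge\tfrac12\E|Z_k|,
\]
where the last step uses $\E|Z_k-j|\ge|j|$. The increments of $Z$ are bounded and have conditional variance at least $\varepsilon(1-\varepsilon)$. Thus $\E Z_k^2=\Omega(k)$ and $\E Z_k^4=O(k^2)$, and H\"older's inequality gives \eqref{eq:sqrt}.

Let $s=(0,0)$ and $g=(nk,0)$. Commanding right until the column of $g$ and then recovering shows that $V(s,g)\le\mu nk+O(\sqrt{nk})$. By \eqref{eq:main}, a shortest route from $s$ to $g$ stays within a distance of $s$ that does not depend on the size of the square. Lemma~\ref{lem:local} holds on $\Z^2$ with the same proof, so the values between such cells converge to those of $\Z^2$ as the square grows around $s$. Cut the route at its first visits to columns $k,2k,\dots,(n-1)k$. In the limit,
\[
n(\mu k+c_0\sqrt k-R)\le(1+\eta)\big(\mu nk+O(\sqrt{nk})\big)+R.
\]
Letting $n\to\infty$ gives $R\ge c_0\sqrt k-\eta\mu k$. Take $k$ near $(c_0/(2\eta\mu))^2$.
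\end{proof}

\subsection{Maps of Exponential Growth}

\begin{proposition}[The growth assumption cannot be dropped]
There are planar maps of maximum degree three, satisfying Assumption~\ref{as:rec} with $\kappa=4$, on which \eqref{eq:main} with a fixed $\eta<1/5$ forces $R=\Omega(\log|\Sset|)$.
\end{proposition}

\begin{proof}
Identify corresponding leaves of two complete binary trees of depth $k$, with roots $s$ and $g$. A command reaches the chosen neighbor with probability $3/4$, and otherwise a uniformly chosen other neighbor. Steps cost $2$ at leaves and $1$ elsewhere.

Fix a leaf $y$. Each cell that is not a leaf has one neighbor closer to $y$, and its other neighbors are farther. A step from it lowers $\rho(\cdot,y)$ by at most $1/2$ on average. Hence the expected decrease of $2\rho(\cdot,y)$ never exceeds the step cost, and $V(s,y)\ge2k$. The function $2\min(\rho(\cdot,g),k)$ shows likewise that $V(y,g)\ge2k$. Every route from $s$ to $g$ contains a leaf, so $D_w(s,g)\ge4k-2R$.

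Now always command a move toward $g$. In the first tree both children are equally useful, so the mean progress is at least $3/4$ until a leaf is reached. Afterwards it is at least $1/2$, and the leaves are visited $O(1)$ times on average. Thus $V(s,g)\le10k/3+O(1)$, and \eqref{eq:main} gives $R=\Omega(k)$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Role of the Weights}

Our result supports the view of \cite{dora} that the loss of determinization lies in the weights, and it shows that near optimal weights need no knowledge of the goal. They are not physical edge costs. By \eqref{eq:sqrt}, an accurate costmap must underestimate some short trips, because the benefit of tolerating slip appears only over long ones.

\subsection{Compute and Learning}

Each trip needs one Dijkstra call and local problems whose size does not depend on the map. The same planner can serve a learner. If estimated costs satisfy $1\le\tilde c\le c\le\tilde c+b$, then Assumption~\ref{as:rec} holds for $\tilde c$. Algorithm~\ref{alg} built from $\tilde c$ then has true expected cost at most $(1+\eta)V(s,g)+\E\sum_t b(X_t,a_t)$.

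\subsection{Limitations}

The degree of the polynomial $R$ is large, so the construction establishes what is possible and is not ready for deployment. The guarantee concerns routes tracked by a local controller, and it is not a claim about the greedy policy class of \cite{dora}. A contact penalty can be included in $c$, but a contact that ends the episode is not covered. Finally, the costmap depends on $\eta$.

\section{Conclusion}\label{sec:concl}

On maps of polynomial growth with recoverable motion, a fixed costmap, one Dijkstra call and a local controller come within any prescribed factor of the optimal stochastic policy, for all goals at once. The weights lie on the original edges and are computed locally. It remains open how close $R$ can be brought to the lower bound of Proposition~\ref{prop:add}, and whether one costmap can achieve $D_w=(1+o(1))V$ as the distance grows.

\appendices

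\section{Formal Statements and Proofs}

This appendix proves Theorem~\ref{thm:collapse}. The distance $d$ satisfies the triangle inequality and $\rho\le d\le\kappa\rho$. We use the integer parameters
\begin{gather*}
\beta=3\kappa L,\quad W=18\beta,\quad m=48\beta^2/\eta,\\
h=\kappa m+\beta,\quad \delta=64\beta h/\eta,\quad q=90p,\\
M=(q+1)\kappa\delta,\quad Q=M^{5p},\quad F=M^{15p},\quad r=M^q.
\end{gather*}
For fixed $p$, all are polynomial in $\kappa L/\eta$.

\subsection{A Sparse Set of Demands}

\begin{lemma}[Demands]\label{lem:dem}
There is a set of ordered pairs of distinct cells, called demands, each with a stage in $\{1,\dots,Q\}$, such that:
\begin{enumerate}
\item[(a)] Every demand $(x,y)$ has $\rho(x,y)\le Mr^2$. The balls $\B(x,2\kappa\rho(x,y))$ of distinct demands of one stage are more than $r$ apart.
\item[(b)] If $\alpha\in[1,2]$ and $w\in[0,W]^E$ satisfies $D_w\le\alpha d+r$ on all demands, then $D_w\le(\alpha+\eta)d+8Wr^2$ on all pairs.
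\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_i=rM^i$, $K=M^{2p}$ and $Y_0=\Sset$. Call $x\in Y_i$ \emph{crowded} if $\B(x,r_{i+1}/8)$ contains more than $K$ cells of $Y_i$. Let $Y_{i+1}$ be a maximal set of crowded cells at pairwise distance greater than $r_{i+1}/2$.

Regard $Y_i\cap\B(x,r_{i+1}/8)$ as the children of $x\in Y_{i+1}$. These sets are disjoint, so each cell of $Y_i$ has at least $K^i$ descendants in $Y_0$, all within distance $r_i/4$. Assumption~\ref{as:growth} gives $M^{2pi}\le r_i^p=M^{(q+i)p}$. Hence $Y_{q+1}$ is empty.

Put $\sigma_i=r_{i+1}/(40\kappa)$. The demands of level $i$ are the pairs of distinct $x,y\in Y_i$ with $x$ not crowded and $\rho(x,y)\le\sigma_i$. Two of them conflict if their first cells are within $r_{i+1}/8=5\kappa\sigma_i$. Each conflicts with fewer than $K^2$ others. A greedy coloring of each level therefore uses $(q+1)K^2\le Q$ stages in total. Since $\kappa\sigma_i\ge r$, (a) follows.

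For (b), let the level of a cell $u$ be the largest $i$ with $\rho(u,Y_i)\le r_i$. If $u$ has level $i$, no cell of $Y_i$ within $r_i$ of $u$ is crowded, since otherwise $\rho(u,Y_{i+1})\le r_i+r_{i+1}/2\le r_{i+1}$. Let $\gamma=640\kappa W/M$. We show by induction on $i$ that a shortest hop path from $u$ to $v$, of length $\lambda$ and with all levels at most $i$, satisfies
\begin{equation}
D_w(u,v)\le\big(\alpha+(i+1)\gamma\big)\lambda+8Wr_i.
\label{eq:ind}
\end{equation}

Cut the path into at most $1+2\lambda/\sigma_i$ blocks of length at most $\sigma_i/2+\kappa L$. If a block has cells of level $i$, let $u'$ and $v'$ be the first and last, and take $x,y\in Y_i$ within $r_i$ of them. Then $\rho(x,y)\le\sigma_i/2+\kappa L+2r_i\le\sigma_i$. So $x=y$ or $(x,y)$ is a demand, and
\[
D_w(u',v')\le\alpha d(u',v')+4Wr_i.
\]
The rest of the block consists of at most two hops, each costing at most $WL$, and at most two paths with lower levels. A block without a cell of level $i$ is itself such a path. These lower paths are absent when $i=0$, and otherwise they obey the induction hypothesis.

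A block of length $\lambda'$ thus costs at most $(\alpha+i\gamma)\lambda'+8Wr_i$. Summing gives \eqref{eq:ind}, because $16Wr_i/\sigma_i=\gamma$. Finally, $(q+1)\gamma\le\eta$ and $r_q=r^2$.
\end{proof}

\subsection{Routing with Rising Prices}

Form $Q$ layers, each a copy of the hop system, with nodes $(x,k)$. A hop in layer $k$ has length $\ell$ and \emph{price} $(1+k\eta/Q)\ell$. A \emph{transfer} between two nodes over the same cell has length $0$ and price $F$.

Process the stages in order. At stage $k$ the following are open: all transfers among layers $1,\dots,k$, all hops of layer $k$, and, for each $j<k$, the hops of layer $j$ used at stage $j$. The \emph{route} of a demand $(x,y)$ of stage $k$ is a cheapest open path from $(x,k)$ to $(y,k)$. Its length is at most $(1+\eta)d(x,y)$.

At stage $k$, nodes over $u$ and $v$ in layers at most $k$ can be joined at price at most
\begin{equation}
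2\kappa\rho(u,v)+2F,
\label{eq:join}
\end{equation}
and the term $2F$ is not needed if both lie in layer $k$. A route, with its hops expanded into shortest paths of $G$, stays in the ball of Lemma~\ref{lem:dem}(a). Routes of one stage are therefore more than $r$ apart.

Mark the endpoints of every route and of every transfer that a route uses. The layer $k$ hops used at stage $k$ form disjoint paths. Cut them at the marked nodes into \emph{segments}. Every route is a concatenation of transfers and distinct whole segments. Every segment is a shortest hop path, since its whole layer was open when it was chosen.

Expand each segment into a walk in $G$. Give the walk a clock $t$ that measures length and advances uniformly within each hop. Erase loops, keeping the time of the last visit to each surviving cell. The resulting simple path is a \emph{road}. It has the same ends as its segment, and its clock advances by at least $1$ on each edge. Each of its cells is within distance $L$ and time $\kappa L$ of the tail of its hop. Thus, whenever $u$ is at or before $v$ on a road,
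\begin{equation}
|t(v)-t(u)-d(u,v)|\le\beta.
\label{eq:clock}
\end{equation}

Call a cell $x$ \emph{busy} if it is within $10\kappa\delta$ of an end of a road, or if $\B(x,\delta)$ meets roads of three different layers.

\begin{lemma}[At most two roads]\label{lem:busy}
If $x$ is not busy, then $\B(x,\delta)$ meets at most two roads, and their layers differ. In any ball of radius $r/4$, there are at most $r/M^2$ pairs consisting of a busy cell and a road through it.
\end{lemma}

\begin{proof}
Two roads of layer $k$ that meet $\B(x,\delta)$ come from the same route of stage $k$. Each of their segments has a hop whose tail is within $2\delta$ of $x$. By \eqref{eq:join}, the part of the route between these tails has length at most $8\kappa\delta$. It contains an end of a segment, so $x$ is busy. This proves the first claim.

Fix a ball of radius $r/4$, and let $Z$ be the concentric ball of radius $r/2$. At most one route of each stage meets $Z$. By \eqref{eq:join}, each makes at most $2\kappa r/F+2$ transfers over $Z$. So at most $Q(2\kappa r/F+4)$ cells of $Z$ are ends of roads.

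Now fix three layers. Among the cells of the smaller ball whose $\delta$ neighborhoods meet roads of all three, choose a maximal set $X$ with pairwise distances greater than $4\delta$. For each $x\in X$ and each of these layers $k$, choose a layer $k$ hop of the stage $k$ route with tail within $2\delta$ of $x$. Different cells receive different tails, so each of the three routes orders $X$.

Suppose $n+1$ cells occur in the same order on the routes of stages $j<k$. Let $\Gamma_j$ and $\Gamma_k$ be the parts of these routes between the first and last of the corresponding tails, with prices $\pi_j$ and $\pi_k$. By \eqref{eq:join}, corresponding ends can be joined at price at most $8\kappa\delta+2F\le3F$. The path $\Gamma_j$ is open at stage $k$, so
\[
\pi_k\le\pi_j+6F.
\]
Conversely, move every node of $\Gamma_k$ above layer $j$ down to layer $j$. The result is open at stage $j$ and has no more transfers. It saves at least $\eta/Q$ on each of $n$ chosen hops, so
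\[
\pi_j\le\pi_k-n\eta/Q+6F.
\]
It follows that $n+1\le12FQ/\eta+1\le M^{21p}$.

For each pair of routes, record at $x\in X$ the length of the longest sequence that ends at $x$ and is increasing on both. Any two cells are ordered alike by two of the three routes, so their triples of records differ. Hence $|X|\le M^{63p}$.

Every busy cell of the smaller ball is within $10\kappa\delta$ of a road end in $Z$ or of one of at most $Q^3$ sets $X$. A ball of that radius has at most $M^p$ cells. Each node is the tail of at most one used hop, so each cell lies on at most $QM^p$ roads. The number of pairs is at most
\[
M^{7p}\big(2\kappa rM^{-10p}+4M^{5p}+M^{78p}\big)\le r/M^2.\qedhere
\]
\end{proof}

\subsection{Main and Side Pieces}

Deleting the busy cells splits each road into \emph{runs}. A cell of a run is a \emph{low contact} if a road of a lower layer passes within distance $m$, and a \emph{high contact} if a road of a higher layer does. By Lemma~\ref{lem:busy}, a low and a high contact on one road are more than $\delta-m\ge\delta/2$ apart.

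Cut each run greedily into maximal \emph{pieces} that do not contain both kinds of contact. Every piece except the last of its run has at least $\delta/2$ cells. Call a piece \emph{side} if it contains a low contact, and \emph{main} otherwise. Then trim the first $h$ cells from every piece, discarding pieces that become empty.

Distinct trimmed pieces of the same kind are more than $m$ apart. If they lie on one road, \eqref{eq:clock} gives $d>h-\beta=\kappa m$ from any cell of the earlier to any cell of the later. If they lie on different roads and come within $m$, their layers differ by Lemma~\ref{lem:busy}. The higher one then has a low contact and is side, while the lower one has a high contact and is main.

\subsection{The Weights}

We first define weights $w_0$ that may be negative. Each forward edge of a main piece receives its clock increment.

Each side piece $B$ is rerouted along the main pieces it meets. For a cell $a$ of $B$ on a main piece $A$, let $a^+$ be the last cell of $B$ that lies on $A$ at or after $a$, and put $e(a)=t_A(a^+)-t_A(a)$. If $a$ is on no main piece, put $a^+=a$ and $e(a)=0$. By \eqref{eq:clock},
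\begin{equation}
\big|e(a)-\big(t_B(a^+)-t_B(a)\big)\big|\le2\beta.
\label{eq:skip}
\end{equation}
The \emph{anchors} of $B$ are its first cell $a_0$ and, recursively, the successor $a_{i+1}$ of $a_i^+$ on $B$, as long as it exists. The edge $(a_i^+,a_{i+1})$ is \emph{link} $i$ and receives the weight
\begin{equation}
t_B(a_{i+1})-t_B(a_i)-e(a_i).
\label{eq:link}
\end{equation}
By the choice of $a_i^+$, no link is a forward edge of a main piece. All remaining edges receive the default weight $9\beta$. By \eqref{eq:clock} and \eqref{eq:skip}, a link weight is within $3\beta$ of the distance $d$ between its ends, and $w_0\le9\beta$ everywhere.

\begin{lemma}[Two roads are compatible]\label{lem:two}
(a) A piece whose clock advances by $\Delta$ can be crossed from its first to its last cell by a walk with at most $3\beta\Delta$ edges and $w_0$ weight at most $\Delta+2\beta$.

(b) Every walk from $u$ to $v$ with at most $m$ edges has $w_0$ weight at least $d(u,v)-8\beta$.
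\end{lemma}

\begin{proof}
Part (a) is immediate for a main piece. For a side piece, go from each $a_i$ to $a_i^+$ along its main piece and then take link $i$. The weights telescope by \eqref{eq:link}, except for the last stretch, which \eqref{eq:skip} controls. If $a_i^+\ne a_i$, the stretch between them has at most $e(a_i)\le3\beta\big(t_B(a_i^+)-t_B(a_i)\big)$ edges. This proves (a).

For (b), a default edge weighs at least $8\beta$ more than the distance $d$ between its ends. By the triangle inequality, it suffices to treat walks without default edges. Such a walk meets at most one main piece $A$ and one side piece $B$. If it uses no link, apply \eqref{eq:clock}. Otherwise, the part before the first link and the part after the last link each fall short of $d$ by at most $\beta$, and the first link by at most $3\beta$. It remains to show that the part from the head of the first link to the head of the last falls short by at most $3\beta$.

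Every cell of $B$ after $a_i^+$ that lies on the same main piece as $a_i$ precedes $a_i$ on that piece. Hence the anchors on $A$ occur along $A$ in decreasing order of index. Also, a walk that arrives at $a_i$ can next take link $j$ only if $j\le i$, and if $j<i$ it first follows $A$ from $a_i$ to $a_j$. The remaining part is therefore a sequence of two kinds of moves:
\begin{itemize}
\item a forward move from $a_i$ to $a_{i+1}$, whose weight is the increment of $t_B$;
\item a back move from an anchor on $A$ to the next anchor along $A$, whose weight is the increment of $t_A$.
\end{itemize}
All moves have positive weight, so we may delete cycles and assume that no anchor repeats. If a back move from $a_i$ is followed by a forward move, the next anchor on $A$ that forward moves can reach is $a_i$ itself. No further back move can then occur.

The sequence thus consists of forward moves, then back moves, then forward moves. By \eqref{eq:clock}, each of the three groups falls short of $d$ by at most $\beta$.
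\end{proof}

Let $w_1=w_0+8\beta/m$. By Lemma~\ref{lem:two}(b), a walk of exactly $m$ edges has $w_1$ weight at least the distance $d$ between its ends. Hence every walk has $w_1$ weight at least $d-8\beta$. Let $\psi(u)\in[-8\beta,0]$ be the least $w_1$ weight of a walk starting at $u$, the empty walk included. It is attained with fewer than $m$ edges. Define
\[
w(u,v)=w_1(u,v)+\psi(v)-\psi(u)+8\beta/m.
\]
Since $\psi(u)\le w_1(u,v)+\psi(v)$, we have $8\beta/m\le w\le W$.

\subsection{Proof of Theorem~\ref{thm:collapse}}

\emph{Lower bound.} The potential $\psi$ telescopes, so $D_w\ge d-16\beta=d-48\kappa L$.

\emph{Upper bound.} The $w$ weight of a walk exceeds its $w_0$ weight by at most $16\beta/m=\eta/(3\beta)$ per edge, plus $8\beta$ in total. Consider a demand $(x,y)$ whose route has length $\lambda\le(1+\eta)d(x,y)$. Its roads form a walk from $x$ to $y$ with at most $\lambda$ edges, and their clocks advance by at most $\lambda$ in total.

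At most $1+4\lambda/r$ balls of radius $r/4$ cover this walk. By Lemma~\ref{lem:busy}, its roads contain $b\le(r+4\lambda)/M^2$ busy cells, counted once per road. Each run follows a busy cell, so the number of pieces before trimming is at most
\[
N=b+2\lambda/\delta\le(r+4\lambda)/\delta.
\]
At most $(h+2)N$ edges of these roads lie outside their trimmed pieces. Traverse those edges directly, at most $10\beta$ each before the potential, and cross the pieces by Lemma~\ref{lem:two}(a). Since $32\beta h=\eta\delta/2$,
\begin{align*}
D_w(x,y)&\le(1+\eta)\lambda+32\beta hN+8\beta\\
&\le(1+3\eta)\lambda+r\le(1+5\eta)d(x,y)+r.
\end{align*}
Lemma~\ref{lem:dem}(b) gives $D_w\le(1+6\eta)d+8Wr^2$ on all pairs.

\emph{Locality and work.} Tag the cells so that distinct cells within distance $Mr^2$ have different tags. A greedy coloring uses polynomially many tags and depends only on $G$. In $\Z^p$, use the coordinates modulo $Mr^2+1$. Choose the sets $Y_i$ in order of tags, color the demands in order of their pairs of tags, and break ties between paths by tags and layers.

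The construction then has polynomially many rounds. In each round, a decision reads only a ball of polynomial radius and takes polynomial work. This proves both claims.

\emph{Symmetric lengths.} Now $d$ is symmetric. Let $a^+$ be the last cell of $B$ anywhere on the main piece containing $a$, give link $i$ the weight $t_B(a_{i+1})-t_B(a_i^+)$, and give main edges and links the same weight in both directions. All weights are positive, so $\psi=0$ and $w$ is symmetric.

Each main piece now contains at most one anchor of $B$. In Lemma~\ref{lem:two}(b), a simple path without default edges therefore consists of at most three subpaths of $A$ and $B$, and the bound holds. In Lemma~\ref{lem:two}(a), a side piece meets at most $1+\Delta/m$ main pieces, each adding at most $2\beta$. Its crossing weight grows by at most $\eta\Delta$, and the bound on its edges is unchanged. The upper bound follows with $1+7\eta$ in place of $1+6\eta$. Rescaling $\eta$ completes the proof. \hfill$\blacksquare$

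\end{document}
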